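# The Approximability of Scheduling Arbitrary Jobs with Machine Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with machine conflicts (SMC), every job begins and ends with a blocking period, and machines that are adjacent in a conflict graph must never block simultaneously. The goal is to minimize the makespan on $m$ machines. The approximation algorithms known for general conflict graphs require identical jobs or long blocking times. We treat arbitrary jobs.

We give an $O(\gamma\log m)$-approximation on every hereditary graph class in which maximum independent sets can be approximated within a factor $\gamma$. We then show that the logarithm is almost necessary, even when maximum independent sets can be computed exactly. On perfect graphs, SMC has no constant-factor approximation unless P = NP, and no $o(\log m/(\log\log m)^2)$-approximation under the Exponential Time Hypothesis.

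In contrast, if the conflict graph has no induced star with $d+1$ leaves, we give a deterministic $O(d)$-approximation. This is optimal up to a constant factor unless NP ⊆ BPP. It gives a constant factor on unit disk graphs, and whenever the conflicts arise from shared resources of which each machine uses a bounded number.

## 1 Introduction

Machines that work independently most of the time may still interfere while they are loaded or unloaded, because they share equipment or stand close together. Buchem, Kleist and Schmidt genannt Waldschmidt [5] modelled such interference by a conflict graph on the machines. They showed that the resulting problem inherits the hardness of finding a maximum independent set. Conversely, they showed that suitable independent sets yield good schedules if the jobs are identical or all blocking times are long.

This leaves a basic question. Once the jobs are arbitrary, is finding large independent sets still the only obstacle to finding good schedules? We show that it is not, and we determine the additional cost almost exactly. We also show that a constant factor is achievable for the natural models of the two motivations in [5], shared resources and spatial proximity. The study of geometric conflict graphs was posed there as an open direction.

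**The problem.** An instance of SMC consists of a graph $G=(V,E)$ on $m$ machines and an explicit list $\mathcal J$ of $n$ jobs. Job $j$ is a triple $(b'_j,p_j,b''_j)$ of non-negative rationals: its *first blocking time*, its *processing time* and its *second blocking time*. The three parts run on one machine, in this order and without gaps. We write
$$b_j=b'_j+b''_j,\qquad q_j=b_j+p_j>0,\qquad r_j=b_j/q_j,$$
and call $q_j$ the *system time* and $r_j$ the *density* of $j$. For a set $J$ of jobs, $b(J)$ and $q(J)$ denote the corresponding sums.

A machine *blocks* at time $t$ if $t$ lies in the interior of a blocking interval of one of its jobs. A *schedule* gives every job a machine and a non-negative starting time. Jobs on the same machine must not overlap, and at all times the blocking machines must form an independent set of $G$. We denote the minimum makespan by OPT.

Throughout, $\alpha(G)$ is the independence number, $N(v)$ is the open neighborhood of $v$, and logarithms are binary. Approximation algorithms run in polynomial time.

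### 1.1 Our Contribution and Organization

Our results are summarized below. All upper bounds hold for arbitrary jobs.

| Conflict graphs | Ratio achieved | Ratio ruled out |
|---|---|---|
| hereditary class with a $\gamma$-approximation for independent set | $O(\gamma\log m)$ | any ratio ruled out for independent set (as in [5]) |
| perfect | $O(\log m)$ | $o\big(\log m/(\log\log m)^2\big)$, under ETH |
| no induced $K_{1,d+1}$ | $O(d)$ | $o(d)$, unless NP ⊆ BPP |

In Section 2, we prove the general upper bound (Theorem 2.4). The algorithm is elementary: it groups the jobs by density and runs the groups one after another.

In Section 3, we consider graphs without an induced $K_{1,d+1}$ (Theorem 3.1). Here all densities are served concurrently. We round a linear program so that jobs of every density receive enough machines with lightly loaded neighborhoods, and we lose only a constant factor in doing so.

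In Section 4, we prove our main result: on perfect graphs, running the groups one after another is nearly the best that an efficient algorithm can do (Theorem 4.1 and Corollary 4.2). This holds even if all jobs have the same system time and no second blocking time. The reduction uses $L$ job types with widely different blocking times. All types can run concurrently if a given formula is satisfiable. Otherwise, on average, only a constant number of them can make substantial progress at the same time.

### 1.2 Related Work

The closest work is [5]. Its $m^{1-\varepsilon}$-hardness result comes from independent set and says nothing about perfect graphs. Its algorithms cover long blocking times, identical jobs, and, exactly, unit jobs on bipartite and complete graphs. We are not aware of an earlier non-trivial guarantee for arbitrary jobs on perfect graphs or on unit disk graphs. Lemma 2.3 extends the $c$-patterns of [5] to unequal jobs.

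*Scheduling with a common server* corresponds to complete conflict graphs; see Hall, Potts and Sriskandarajah [11]. Hasani and Werner [12] analyze list scheduling for unit loading and unloading times. If moreover $m\ge n$, one obtains *coupled tasks with exact delays*, for which Ageev and Kononov [1] gave constant-factor approximations. Theorem 3.1 covers these settings, although with a much larger constant.

*Scheduling with job conflicts* places the graph on the jobs [7]. Geometric grouping gives logarithmic ratios there too, for example in sum multicoloring [4]. In those problems each vertex has a prescribed demand. In SMC the scheduler chooses where each job goes and may leave any part of the graph unused, which is the main difficulty in proving hardness.

We use several known techniques. Charging a group of jobs to the neighboring group goes back to bin packing [9, 14]. The label-counting step in Lemma 4.4 is the standard argument for MinRep [15]. Geometrically growing lengths also underlie Robson's lower bound for storage allocation [19].

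## 2 Arbitrary Jobs and the Maximum Independent Set Problem

The following bound is used in all sections. It follows by integrating the number of blocking machines over time.

**Observation 2.1.** *In a schedule of makespan $T$, the jobs on a set $S\subseteq V$ have total blocking time at most $T\cdot\alpha(G[S])$.*

The next statement is essentially the reduction in [5, Theorem 2.2].

**Observation 2.2.** *A $\rho$-approximation for SMC on a class of graphs yields a $\rho$-approximation for maximum independent set on that class.*

*Proof.* Run the algorithm with $n$ jobs $(1,0,0)$ for each $n\le m$. For $n=\alpha(G)$ we have $\mathrm{OPT}=1$. Hence at some time at least $\alpha(G)/\rho$ machines block in the computed schedule. ∎

For the converse, we first schedule jobs of low density on a given collection of independent sets. Let $q_{\max}=\max_j q_j$.

**Lemma 2.3.** *Let $I_1,\dots,I_c$ be disjoint independent sets of total size $A>0$, and let $J\subseteq \mathcal J$. Suppose that $c=1$, or that $r_j\le 1/(4c)$ for all $j\in J$. Then a schedule for $J$ of makespan at most $\frac52\big(q(J)/A+q_{\max}\big)$ can be computed in polynomial time.*

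*Proof.* For each $Q=q_{\max}/2^h$ with $h\ge0$ an integer, consider the $n_Q$ jobs with $Q/2<q_j\le Q$. Split them into $\lceil n_Q/A\rceil$ batches of at most $A$ jobs. It suffices to schedule each batch within time $5Q/4$, because
$$\sum_Q \frac{5Q}{4}\Big(\frac{n_Q}{A}+1\Big)\le \frac52\Big(\frac{q(J)}{A}+q_{\max}\Big).$$

If $c=1$, start all jobs of the batch together on distinct machines of $I_1$.

Otherwise, let $B=Q/(4c)$. Every job of the batch has $b_j\le B$ and $p_j\ge q_j/2>cB$. Assign the jobs to distinct machines so that the processing times are non-decreasing in the index $i$ of the set $I_i$. A job $j$ on $I_i$ begins its processing part at time $iB$. Its blocking intervals then lie in
$$[(i-1)B,\ iB]\qquad\text{and}\qquad[iB+p_j,\ (i+1)B+p_j].$$
First blocking intervals on different sets do not overlap, and they all end before any second blocking interval begins. If $j$ is on $I_i$ and $j'$ is on $I_{i'}$ with $i<i'$, then $(i+1)B+p_j\le i'B+p_{j'}$. So their second blocking intervals do not overlap either. All jobs finish by time $cB+Q=5Q/4$. ∎

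**Theorem 2.4.** *Let $\mathcal G$ be a class of graphs that is closed under induced subgraphs and on which maximum independent set has a $\gamma$-approximation. Given $G\in\mathcal G$ and a proper coloring of $G$ with $\chi\le m$ colors, SMC can be approximated within $25\gamma(1+\lceil\log\chi\rceil)$. In particular, SMC has an $O(\gamma\log m)$-approximation on $\mathcal G$.*

*Proof.* If $\chi=1$, apply Lemma 2.3 with $I_1=V$. Otherwise, let $K=\lceil\log\chi\rceil$ and partition the jobs as follows:

- $J_0$ contains the jobs with $r_j>1/8$;
- $J_k$, for $0<k<K$, contains the jobs with $2^{-k-3}<r_j\le2^{-k-2}$;
- $J_K$ contains the jobs with $r_j\le 2^{-K-2}$.

We schedule these sets consecutively. For $J_K$, Lemma 2.3 applied to the color classes gives makespan at most $5\,\mathrm{OPT}$, since $q(J_K)\le m\cdot\mathrm{OPT}$.

Now let $k<K$ and $c=2^k$. For $i=1,\dots,c$, compute a $\gamma$-approximate independent set $I_i$ of $G-(I_1\cup\dots\cup I_{i-1})$. Let $A$ be the total size of these sets, and let $S$ be the set of remaining machines. Then $\alpha(G[S])\le\gamma|I_i|$ for every $i$, so $\alpha(G[S])\le\gamma A/c$.

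In an optimal schedule, the machines outside $S$ carry system time at most $A\cdot\mathrm{OPT}$. Every job of $J_k$ has $q_j<8c\,b_j$, so by Observation 2.1 the jobs of $J_k$ on $S$ have system time at most $8\gamma A\cdot\mathrm{OPT}$. Hence $q(J_k)\le(1+8\gamma)A\cdot\mathrm{OPT}$. Lemma 2.3 schedules $J_k$ within $\frac52(2+8\gamma)\mathrm{OPT}\le25\gamma\,\mathrm{OPT}$. ∎

In perfect graphs, maximum independent sets and optimal colorings can be computed in polynomial time [10]. There the ratio is $O(1+\log\omega)$, where $\omega\le m$ is the clique number.

## 3 Graphs without Large Induced Stars

In this section we prove the following theorem. We have not optimized the constant.

**Theorem 3.1.** *There is a deterministic polynomial-time algorithm for SMC that returns a schedule of makespan at most $2529\,d\cdot\mathrm{OPT}$ whenever $G$ has no induced $K_{1,d+1}$, where $d\ge1$. Unless NP ⊆ BPP, for every $\varepsilon>0$ and all sufficiently large $d$, there is no $d/(12+\varepsilon)$-approximation on these graphs.*

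Unit disk graphs satisfy the condition with $d=5$ [17]. It also holds if each machine uses at most $d$ resources and two machines conflict exactly when they share one.

The lower bound already holds in this resource model. Independent set there contains $d$-dimensional matching, which has no $d/(12+\varepsilon)$-approximation for large $d$ unless NP ⊆ BPP, by Lee, Svensson and Thiery [16, Theorem 1.1]. Observation 2.2 transfers this to SMC. It remains to give the algorithm.

**The linear program.** Minimize $T$ subject to $T\ge q_{\max}$, $z\ge0$, and
$$\sum_v z_{jv}=1\quad(j\in\mathcal J),\qquad \sum_j q_jz_{jv}\le T\quad(v\in V),\qquad \sum_{u\in N(v)}\sum_j b_jz_{ju}\le T\quad(v\in V).$$
Since $\alpha(G[N(v)])\le d$, Observation 2.1 shows that the optimal value is at most $d\cdot\mathrm{OPT}$. Fix an optimal solution $z$ and scale time so that $T=1$. We construct a schedule of makespan at most $2529$. The construction makes no further use of $d$.

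### 3.1 From assignments to schedules

Starting times are easy to find if each machine has a density bound and these bounds have a small sum on the relevant neighborhoods.

**Lemma 3.2.** *Suppose that jobs are assigned to machines, with total system time at most $Q$ on each machine. Let $Y_v\ge0$ be at least the density of every job on $v$. Suppose that $\sum_{u\in N(v)}Y_u\le\Lambda$ for every machine $v$ that has a job. Then a schedule of makespan at most $(2+4\Lambda)Q$ can be computed in polynomial time.*

*Proof.* For a job $j$ on $v$, let $\beta_j=Y_vq_j\ge b_j$. Insert the jobs in order of non-increasing $\beta_j$, breaking ties by non-increasing $q_j$. Start each job at the earliest feasible time.

Consider the insertion of $j$. A previously inserted job $j'$ on the same machine has $q_{j'}\ge q_j$. It excludes an open interval of starting times of length $q_j+q_{j'}\le2q_{j'}$. A previously inserted job $j'$ on a neighboring machine excludes at most four open intervals, of total length at most $2(b_j+b_{j'})\le4\beta_{j'}$. The $\beta$-values on the neighboring machines sum to at most $\Lambda Q$. Hence $j$ starts by time $2(Q-q_j)+4\Lambda Q$. ∎

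**Lemma 3.3.** *Every set $J\subseteq\mathcal J$ with $b(J)\le2$ can be scheduled with makespan at most $28$.*

*Proof.* Sort $J$ by non-increasing density. Cut it into consecutive segments, ending each one as soon as its system time reaches $1$. Each segment has system time less than $2$. Since $q(J)\le m$, there are at most $m$ segments, and we put them on distinct machines.

Let $Y_v$ be the largest density on $v$, or $0$ if $v$ is unused. For the first segment, $Y_v\le1$. For any other segment, $Y_v$ is at most the total blocking time of the preceding segment. Thus $\sum_vY_v\le3$, and Lemma 3.2 applies with $Q=2$ and $\Lambda=3$. ∎

### 3.2 Smoothing the fractional solution

Independent rounding of $z$ need not succeed for all densities at once, because all machines serving one density may share a few neighbors. We first remove this source of variance.

**Pools.** Sort the jobs by non-decreasing density. Cut the list into *pools* $P_0,\dots,P_{h^*}$, ending $P_h$ as soon as $b(P_h)\ge2^h$. The last pool may fall short of its threshold. Since $b_j\le1$, we have $b(P_h)\le2^{h+1}$ for every $h$.

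Pool $P_0$ is handled by Lemma 3.3. Let $\mathcal J'=\mathcal J\setminus P_0$. For $h<h^*$, define a probability distribution on $V$ by
$$\mu_h(v)=\frac{1}{b(P_h)}\sum_{j\in P_h}b_jz_{jv}.$$
For $j\in P_h$ with $h\ge1$, put $z'_{jv}=\mu_{h-1}(v)$.

**Lemma 3.4.** *For every $v\in V$ and $h<h^*$,*
$$\mu_h(N(v))\le2^{-h},\qquad \sum_{j\in\mathcal J'}q_jz'_{jv}\le4,\qquad \sum_{u\in N(v)}\sum_{j\in\mathcal J'}b_jz'_{ju}\le4 .$$

*Proof.* The first bound follows from the neighborhood constraint and $b(P_h)\ge2^h$.

For $h\ge1$ we have $b(P_h)\le4\,b(P_{h-1})$. Therefore
$$\sum_{j\in P_h}b_jz'_{ju}=b(P_h)\,\mu_{h-1}(u)\le4\sum_{j\in P_{h-1}}b_jz_{ju}.$$
Summing over $h$ and over $u\in N(v)$ gives the third bound.

Let $r>0$ be the largest density in $P_{h-1}$. Every density in $P_h$ is at least $r$, so
$$q(P_h)\,\mu_{h-1}(v)\le\frac{b(P_h)}{r}\cdot\frac{r\sum_{j\in P_{h-1}}q_jz_{jv}}{b(P_{h-1})}\le4\sum_{j\in P_{h-1}}q_jz_{jv}.$$
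Summing over $h$ gives the second bound. ∎

### 3.3 Selecting machines for all densities

**Groups.** Now sort $\mathcal J'$ by non-*increasing* density. Cut the list into *groups* $J_0,\dots,J_K$, ending $J_k$ as soon as $q(J_k)\ge2^{k+8}$. The last group may fall short. For $k<K$, let $y_k\le1$ be the smallest density in $J_k$, and put
$$x_{vk}=\frac14\sum_{j\in J_k}q_jz'_{jv},\qquad M_k=\sum_vx_{vk}=\frac{q(J_k)}4\ge64\cdot2^k.$$

**Lemma 3.5.** *In polynomial time one can compute disjoint sets $V_0,\dots,V_{K-1}\subseteq V$ such that $|V_k|\ge M_k/4$ for every $k$, and $\sum_k y_k|N(v)\cap V_k|\le16$ for every machine $v$ in their union.*

*Proof.* By Lemma 3.4, $\sum_kx_{vk}\le1$. Let each machine $v$ independently choose index $k$ with probability $x_{vk}$, and no index with the remaining probability. Let $\xi_{vk}$ be the indicator of choosing $k$, and define
$$Y_v=\sum_ky_k\xi_{vk}\in[0,1],\qquad \ell(v)=\sum_{u\in N(v)}Y_u.$$
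Lemma 3.4 gives $\mathbb E\,\ell(v)\le1$. By independence, $\operatorname{Var}\ell(v)\le\mathbb E\,\ell(v)$, so $\mathbb E\,\ell(v)^2\le2$. We control three families of random variables:
$$A_k=\sum_v\xi_{vk},\qquad \Gamma_h=\sum_v\mu_h(v)\ell(v),\qquad \Delta_k=\sum_v(\xi_{vk}-x_{vk})\ell(v).$$

First, $\mathbb EA_k=M_k$ and $\operatorname{Var}A_k\le M_k$.

Second, $\mathbb E\Gamma_h\le1$ and $\Gamma_h=\sum_u\mu_h(N(u))Y_u$. By Lemma 3.4,
$$\operatorname{Var}\Gamma_h\le2^{-h}\,\mathbb E\Gamma_h\le2^{-h}.$$

Third, we claim that $\mathbb E\Delta_k^2\le3M_k$. Write $\eta_v=\xi_{vk}-x_{vk}$. Since $\ell(v)$ is independent of the choice of $v$, the diagonal terms of $\mathbb E\Delta_k^2$ sum to at most $2M_k$.

For $u\ne v$, expand $\mathbb E[\eta_u\eta_v\ell(u)\ell(v)]$ into terms $\mathbb E[\eta_u\eta_vY_aY_{a'}]$ with $a\in N(u)$ and $a'\in N(v)$. Such a term vanishes unless both $u$ and $v$ occur in $\{a,a'\}$. This forces $a=v$ and $a'=u$. Hence only adjacent pairs contribute, and each contributes $\mathbb E[\eta_uY_u]\,\mathbb E[\eta_vY_v]$. Moreover,
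$$|\mathbb E[\eta_vY_v]|=x_{vk}\,|y_k-\mathbb EY_v|\le\min\{x_{vk},\mathbb EY_v\}.$$
So the off-diagonal terms sum to at most $\sum_vx_{vk}\sum_{u\in N(v)}\mathbb EY_u\le M_k$, and the claim follows.

Consider
$$\Psi=\sum_{k<K}\frac{4(A_k-M_k)^2+\Delta_k^2}{M_k^2}+\sum_{h<h^*}\frac{(\Gamma_h-\mathbb E\Gamma_h)^2}{4}.$$
The three estimates give $\mathbb E\Psi\le\frac7{32}+\frac12<1$. As $\Psi$ is a polynomial of degree at most four in the indicators, its conditional expectations can be computed in polynomial time. Fixing the choices of the machines one by one, we find an outcome with $\Psi<1$.

In this outcome, $A_k>M_k/2$, $\Delta_k<M_k$ and $\Gamma_h<3$ for all $k$ and $h$. Each vector $(z'_{jv})_v$ is one of the distributions $\mu_h$. Therefore
$$\sum_v\xi_{vk}\ell(v)=\Delta_k+\frac14\sum_{j\in J_k}q_j\sum_vz'_{jv}\ell(v)\le M_k+3M_k.$$
Thus at most $M_k/4$ of the machines that chose $k$ have $\ell(v)>16$. Let $V_k$ consist of the other machines that chose $k$. ∎

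*Proof of Theorem 3.1.* Run $P_0$ first, in time at most $28$. Then run $J_0$ on a single machine, in time at most $257$.

For each $k<K$, distribute $J_{k+1}$ over $V_k$, always giving the next job to a least loaded machine. These jobs have density at most $y_k$. We have $q(J_{k+1})\le2q(J_k)+1$ and $|V_k|\ge q(J_k)/16$. So every machine receives system time at most $q(J_{k+1})/|V_k|+1\le34$.

Apply Lemma 3.2 with $Q=34$, $\Lambda=16$, $Y_v=y_k$ on $V_k$, and $Y_v=0$ elsewhere. It schedules $J_1,\dots,J_K$ together in time $66\cdot34=2244$. The total is at most $28+257+2244=2529$. ∎

## 4 Perfect Graphs

We now show that Theorem 2.4 is nearly tight for $\gamma=1$. Throughout, $\varphi$ is a 3-SAT formula with $\nu\ge2$ clauses.

**Theorem 4.1.** *There is a constant $L_0$ with the following property. Given $\varphi$ and an integer $L\ge L_0$, one can construct an instance of SMC in time $\nu^{O(L\log L)}$ such that:*

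1. *the conflict graph is perfect, and every job has $q_j=1$ and $b''_j=0$;*
2. *if $\varphi$ is satisfiable, then $\mathrm{OPT}\le2$;*
3. *if $\varphi$ is unsatisfiable, then $\mathrm{OPT}\ge L/24$.*

We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT cannot be solved in time $2^{o(\nu)}$ [13].

**Corollary 4.2.** *On perfect graphs, even for jobs with $q_j=1$ and $b_j''=0$, SMC has*

1. *no constant-factor approximation, unless P = NP;*
2. *no $(\log m)^{1-\varepsilon}$-approximation for any $\varepsilon\in(0,1)$, unless NP has quasi-polynomial-time algorithms;*
3. *no $c\log m/(\log\log m)^2$-approximation for some constant $c>0$, unless ETH fails.*

*Proof.* A ratio below $L/48$ suffices to decide $\varphi$, and $\log m=O(L\log L\log\nu)$.

For the first statement, choose a sufficiently large constant $L$. For the second, choose $L=\lceil(\log\nu)^{2/\varepsilon}\rceil$. Then the reduction takes quasi-polynomial time and $(\log m)^{1-\varepsilon}=o(L)$. For the third, choose $L=\lceil\sqrt\nu\,\rceil$. Then the total running time is $2^{O(\sqrt\nu\log^2\nu)}$ and $\log m/(\log\log m)^2=O(L)$. ∎

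The proof of Theorem 4.1 has three parts. We turn $\varphi$ into a system of tests, arrange the tests in a tree to obtain a perfect graph, and then analyze the schedules.

### 4.1 Tests for partial transversals

We use the following consequence of the PCP theorem [2, 3] and parallel repetition [18].

**Theorem 4.3 (Label Cover).** *There is a constant $c_0$ with the following property. Given $\varphi$ and an integer $S\ge2$, one can construct in time $\nu^{O(\log S)}$ a regular bipartite graph $(X,F)$, an alphabet $\Sigma$ with $|\Sigma|\le S^{c_0}$, and non-empty constraints $\Phi_f\subseteq\Sigma^2$ for $f\in F$. If $\varphi$ is satisfiable, some labeling $X\to\Sigma$ satisfies all constraints. Otherwise, every labeling satisfies at most $|F|/S$ of them.*

The construction in [8] gives a biregular graph. Replacing every vertex by as many copies as there are vertices on the opposite side makes the graph regular and preserves the optimal fraction of satisfied constraints.

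**Transversals and tests.** Let $U$ be a set partitioned into *clusters*. A *partial transversal* is a subset with at most one element in each cluster. It is a *transversal* if it meets every cluster. A *test* specifies a set of elements that it *rejects*. It *accepts* $U'\subseteq U$ if it rejects no element of $U'$.

**Lemma 4.4.** *There is a constant $L_0$ such that, for $L\ge L_0$, the following can be constructed in time $\nu^{O(\log L)}$: a set $U$ partitioned into $g$ clusters of size at most $D$, and an indexed family $W$ of $R\ge256L^2D$ tests, with these properties.*

1. *If $\varphi$ is satisfiable, some transversal is accepted by at least $(1-\frac1{2L})R$ tests.*
2. *Otherwise, every partial transversal of size at least $g/L$ is accepted by at most $R/(2D)$ tests.*

*Proof.* Apply Theorem 4.3 with $S=33L^9$. The cluster of an edge $f=xx'$ has one element for each $(\lambda,\lambda')\in\Phi_f$. We say that this element *uses* the pairs $(x,\lambda)$ and $(x',\lambda')$ of $X\times\Sigma$. Put $g=|F|$ and $D=|\Sigma|^2$. There is a constant integer $\tau\ge1$ with $2D\le L^\tau$ for all $L\ge2$. Set $L_0=\max\{4\tau,128\}$.

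If $\varphi$ is satisfiable, a satisfying labeling gives a transversal $U^*$ that uses exactly $|X|$ pairs.

**Claim.** *If $\varphi$ is unsatisfiable, every partial transversal $U'$ with $|U'|\ge g/L$ uses more than $L^3|X|$ pairs.*

Suppose not. Then at most $|X|/(4L)$ vertices have more than $4L^4$ labels used by $U'$. By regularity, these vertices meet at most $g/(2L)$ edges. So at least $g/(2L)$ elements of $U'$ lie on edges whose two endpoints each have at most $4L^4$ used labels. These edges are distinct.

Give each vertex that has a used label one of these labels, independently and uniformly at random, and label the other vertices arbitrarily. The expected number of satisfied constraints is at least $g/(32L^9)>g/S$, a contradiction. This proves the claim.

Choose a prime $\pi$ between $|X|\max\{|\Sigma|,L^2\}$ and twice this number. Regard $X\times\Sigma$ as a subset of $\mathbb Z_\pi$. Let $t=\lceil\pi/(L^2|X|)\rceil$ and $\mu=t/\pi$, so that
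$$\frac1{L^2|X|}\le\mu\le\frac2{L^2|X|}.$$
An affine map $\mathbb Z_\pi\to\mathbb Z_\pi$ *marks* the pairs that it sends into $\{0,\dots,t-1\}$. Under a uniformly random affine map, each pair is marked with probability $\mu$, and these events are pairwise independent.

There is one test for each $\tau$-tuple of affine maps. It rejects an element if one of its maps marks a pair used by that element. Thus
$$R=\pi^{2\tau}\ge L^{4\tau}\ge2L^3D\ge256L^2D,$$
and $R=\nu^{O(\log L)}$.

A random test fails to accept $U^*$ with probability at most $\tau\mu|X|\le2\tau/L^2\le1/(2L)$.

Now let $U'$ be as in the claim. By Chebyshev's inequality, a random map marks none of its pairs with probability at most $1/(\mu L^3|X|)\le1/L$. Hence a random test accepts $U'$ with probability at most $L^{-\tau}\le1/(2D)$. ∎

### 4.2 The conflict graph

**Nodes and machines.** A *node* of *level* $k\in\{0,\dots,L-1\}$ is a string $\sigma\in W^k$. Let $Z=16L$ and $s_k=Z^{L-k}$. At each node $\sigma$ of level $k$ we place the machines
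$$(\sigma,i,u),\qquad 1\le i\le s_k,\quad u\in U.$$
Two machines are *rivals* if they agree in $\sigma$ and $i$ and their elements lie in the same cluster. Rivalry is an equivalence relation.

The machine $(\sigma,i,u)$ is *alive at* a node $\sigma'$ if $\sigma'=\sigma w_1\cdots w_h$ for some $h\ge0$, and none of $w_1,\dots,w_h$ rejects $u$.

**Edges.** Let $v\ne v'$ be machines with $\operatorname{level}(v)\le\operatorname{level}(v')$. They are **non-adjacent** exactly if $v$ is alive at the node of $v'$ and they are not rivals. For equal levels this condition is symmetric.

The definition has two immediate consequences.

- **(A)** Two distinct machines that are alive at a common node are adjacent if and only if they are rivals.
- **(B)** The level-$k$ machines of an independent set all lie at one node, and there are at most $gs_k$ of them.

**Lemma 4.5.** *The graph $G$ is perfect.*

*Proof.* By the Strong Perfect Graph Theorem [6], it suffices to show that neither $G$ nor its complement has an induced odd cycle of length at least five.

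Suppose first that $G$ has an induced cycle of length at least six. Let $v$ be a vertex of maximum level on it. The non-neighbors of $v$ on the cycle form an induced path with at least three vertices, all alive at the node of $v$. By (A), consecutive vertices of this path are rivals. Then all of them are rivals and form a clique, a contradiction.

The five-cycle is self-complementary, so it remains to consider the complement. Let $v_0,\dots,v_{r-1}$ be an induced cycle of the complement, with $r\ge5$ odd and indices taken modulo $r$. Thus consecutive vertices are non-adjacent in $G$, and all other pairs are adjacent. Call an index $i$ a *peak* if $v_{i-1}$ and $v_{i+1}$ are rivals. We need two facts.

(i) *If the level of $v_i$ is at least the levels of $v_{i-1}$ and $v_{i+1}$, then $i$ is a peak.* Indeed, $v_{i-1}$ and $v_{i+1}$ are adjacent and both alive at the node of $v_i$, so (A) applies.

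(ii) *If $i$ is a peak, then $\operatorname{level}(v_{i+2})>\operatorname{level}(v_{i+1})$ and $\operatorname{level}(v_{i-2})>\operatorname{level}(v_{i-1})$.* Suppose that the first inequality fails. Then $v_{i+2}$ is alive at the common node of $v_{i+1}$ and $v_{i-1}$. It is not a rival of $v_{i+1}$, and hence not of $v_{i-1}$. So $v_{i+2}$ and $v_{i-1}$ are non-adjacent, which is impossible for $r\ge5$. The second inequality is symmetric.

By (i), a peak $i$ exists. Let $i'\ge i+2$ be the first index with $\operatorname{level}(v_{i'+1})\le\operatorname{level}(v_{i'})$. By (ii) and the choice of $i'$, the levels increase strictly from $v_{i+1}$ to $v_{i'}$. So $i'$ is a peak by (i), and (ii) gives $\operatorname{level}(v_{i'-2})>\operatorname{level}(v_{i'-1})$. This is possible only if $i'=i+2$.

Thus $i+2$ is a peak whenever $i$ is. Since $r$ is odd, every index is a peak. By (ii), the levels then increase strictly all around the cycle, a contradiction. ∎

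### 4.3 The jobs and their schedules

For each $k\in\{0,\dots,L-1\}$, we create
$$n_k=\tfrac12R^ks_kg$$
jobs of *type* $k$, with parameters $(R^{-k},\,1-R^{-k},\,0)$. Since $Z\le R$, there are at most $LR^LgD$ machines and at most $LR^Lg$ jobs. The construction therefore takes time $\nu^{O(L\log L)}$.

**Lemma 4.6.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\le2$.*

*Proof.* Let $U^*$ be the transversal from Lemma 4.4. Call a node *good* if all its tests accept $U^*$. Level $k$ has at least $(1-\frac1{2L})^kR^k\ge R^k/2$ good nodes. So it has at least $n_k$ machines $(\sigma,i,u)$ with $\sigma$ good and $u\in U^*$. Put the jobs of type $k$ on distinct such machines.

Identify $W$ with $\{0,\dots,R-1\}$. Start the jobs at node $w_1\cdots w_k$ at time $\sum_{h=1}^kw_hR^{-h}<1$. Their blocking intervals are then $R$-adic intervals.

If two machines block simultaneously, the node of one is a prefix of the node of the other. The latter node is good, so both machines are alive at it. They are not rivals, because $U^*$ is a transversal. By (A), they are non-adjacent. All jobs finish by time $2$. ∎

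**Lemma 4.7.** *If $\varphi$ is unsatisfiable, then $\mathrm{OPT}\ge L/24$.*

*Proof.* Consider a schedule of makespan $T$. We may assume that $T\le L$.

**Claim 1.** *At least $n_k/2$ jobs of type $k$ run on machines of level $k$.*

The levels below $k$ have too few machines. For $k\ge1$, since $R/Z\ge2$, their number is at most
$$\sum_{l<k}R^ls_lgD\le2R^{k-1}s_{k-1}gD=\frac{4ZD}{R}\,n_k.$$
Each machine runs at most $L$ jobs. So these machines run at most $(64L^2D/R)\,n_k\le n_k/4$ jobs.

The levels above $k$ have too small an independence number. By (B), it is at most $g\sum_{l>k}s_l\le2gs_k/Z$. By Observation 2.1, these levels run at most $LR^k\cdot2gs_k/Z=n_k/4$ jobs of type $k$. This proves Claim 1.

Delete all jobs whose type differs from the level of their machine. Give each remaining job of type $k$ the *weight* $R^{-k}/(2gs_k)$. By Claim 1, every type has total weight at least $1/8$. So the total weight is at least $L/8$. We show that it is at most $3T$.

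Divide the time axis, starting at $0$, into *$k$-slots* of length $R^{-k}/2$. Any two slots, of equal or different levels, are nested or have disjoint interiors. Assign every job of type $k$ to one $k$-slot contained in its first blocking interval.

For a $k$-slot $C$ of length $|C|$, let $A(C)$ be the set of machines of the jobs assigned to $C$. This set is independent, and each of its machines has exactly one job assigned to $C$. By (B), the weight assigned to $C$ is
$$|C|\cdot\frac{|A(C)|}{gs_k}\le|C|.$$
Call $C$ *heavy* if $|A(C)|\ge gs_k/L$, and *light* otherwise. Every slot with an assigned job lies in $[0,T]$. Hence the light slots of one level carry weight at most $T/L$, and all light slots together carry weight at most $T$.

**Claim 2.** *A heavy slot $C$ and all slots contained in it together carry weight at most $2|C|$.*

Let $C$ have level $l$, and let $\sigma$ be the node of the machines in $A(C)$. For some index $i$, the set
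$$U'=\{u:(\sigma,i,u)\in A(C)\}$$
has at least $g/L$ elements. It is a partial transversal, because rivals are adjacent.

Consider a job of type $k>l$ that is assigned to a slot inside $C$. Its machine blocks at the same time as all of $A(C)$. So all machines of $A(C)$ are alive at its node. This node therefore has the form $\sigma w_1\cdots w_{k-l}$, where every $w_h$ accepts $U'$. By Lemma 4.4, at most
$$\Big(\frac R{2D}\Big)^{k-l}s_kgD$$
machines qualify.

Each of them contributes at most one job. Indeed, the first blocking intervals of two type-$k$ jobs on one machine are at distance at least $1-R^{-k}\ge1/2\ge|C|$. So the weight of type $k$ inside $C$ is at most
$$\Big(\frac R{2D}\Big)^{k-l}s_kgD\cdot\frac{R^{-k}}{2gs_k}=\frac{D}{(2D)^{k-l}}\,|C|.$$
The sum over $k>l$ is at most $\frac D{2D-1}|C|\le|C|$. Adding the weight assigned to $C$ itself proves Claim 2.

The inclusion-maximal heavy slots have disjoint interiors and lie in $[0,T]$. By Claim 2, all heavy slots together carry weight at most $2T$. Adding the light slots gives $L/8\le3T$. ∎

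Lemmas 4.5, 4.6 and 4.7 prove Theorem 4.1.

The same gap holds for the symmetric jobs $(R^{-k},1-R^{-k},R^{-k})$. In Lemma 4.6, the second blocking intervals repeat the first ones one time unit later. In Lemma 4.7, they can be discarded.

## 5 Conclusion

On every hereditary graph class, the approximability of SMC with arbitrary jobs is within a factor $O(\log m)$ of that of maximum independent set. Under ETH, perfect graphs show that this is tight up to a factor $O((\log\log m)^2)$. On graphs without an induced $K_{1,d+1}$, the best possible ratio is $\Theta(d)$ unless NP ⊆ BPP.

Three questions remain. The first is to close the doubly logarithmic gap for perfect graphs. The second is whether a constant factor is possible on interval graphs, chordal graphs, or disk graphs with arbitrary radii, all of which may contain large induced stars. The third is to reduce the constant for unit disk graphs to a practical value.
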